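\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\RO}{\mathbf{RO}}
\newcommand{\dn}{\mathbf{d}_{\natural}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fopt}{F^{\mathrm{opt}}}
\newcommand{\Feps}{F^{\epsilon\text{-}\mathrm{opt}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\interior}{int}

\title{A Direct Proof of Stability in Robust Linear\\ and Linear Semi-Infinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

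\begin{document}
\maketitle

\begin{abstract}
Chan and Mar proved that the optimal value of a robust linear problem, with any number of constraints, satisfies an explicit Lipschitz estimate under Hausdorff perturbations of its uncertainty sets. We give a short, self-contained proof of their theorem, on the same neighborhood and with a smaller constant. It uses one nearest-point projection and one supporting hyperplane, and no stability theorem from semi-infinite optimization. The same lemmas give closedness and upper semi-continuity of the optimal solution set, and a Lipschitz estimate for the $\epsilon$-optimal solution set.
\end{abstract}

\section{Introduction}

The uncertainty set of a Robust Optimization (RO) problem is a modeling choice, so one wants to know how much the optimal value depends on it. For linear problems, \citet{CM} gave a quantitative answer. Under the strong Slater condition, and when the optimal solution set is non-empty and bounded, the optimal value changes by at most an explicit multiple of the Hausdorff distance between the uncertainty sets. The estimate holds up to the distance to unsolvability. This is their main result (Theorem~5.2; all statement numbers refer to the 2015 preprint).

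Their proof is a reduction to Linear Semi-Infinite Optimization (LSIO). It re-indexes each pair of RO problems so that the Hausdorff distance becomes a uniform distance, applies Theorem~4.3 of \citet{CLPTlip}, and checks that the resulting constant does not depend on the indexing. The estimate itself comes from that theorem, which is built on a uniform bound for the optimal sets of nearby problems. The check uses the formulas for distances to ill-posedness in \citet{CLPTdist,CLPTsolv}.

Re-indexing was developed further by \citet{CHLP} and \citet{BCLP}, who used it to compute the calmness and Lipschitz moduli of the feasible set in the Hausdorff metric. \citet{CP} study the optimal value and optimal set when an uncertainty set for the cost is perturbed as well. We know of no proof other than that of Chan and Mar that yields their constant on their neighborhood.

The tools we use are older. Restoring feasibility by moving toward a Slater point is due to \citet{Rob}. Controlling solutions and optimal values by the distances to primal and dual infeasibility goes back to \citet{Ren}, and \citet{FV} relate such distances to the existence of deep feasible points. The plan of combining a bound on solutions with an error bound is that of \citet{CLPTlip}.

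In this paper, we carry out that plan directly on the uncertainty sets and prove every estimate it needs. Three simplifications make this short:
\begin{enumerate}
\item \textbf{No re-indexing.} The Hausdorff distance controls the worst-case slack of a point by the Cauchy--Schwarz inequality. This replaces both the RO-LSIO transformation and the invariance lemma.
\item \textbf{One Slater point for the whole neighborhood.} Projecting the origin onto the closed convex hull of the constraints gives a point that stays strictly feasible up to the distance to infeasibility. The error bound is then a convex combination.
\item \textbf{Only one minimizer has to be bounded.} To compare two optimal values, it is enough to move a minimizer of the problem with the \emph{smaller} value. Its cost is at most the nominal value, so no preliminary estimate of the perturbed value is needed. The nested constants of the original theorem reduce to a single formula.
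\end{enumerate}

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:feas} and~\ref{sec:bound} prove the two estimates we need, and Section~\ref{sec:value} deduces the main theorem. Sections~\ref{sec:usc} and~\ref{sec:eps} treat the two solution set results of Chan and Mar. The second of these needs a corrected hypothesis, as we show by an example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All norms are Euclidean, $B$ is the closed unit ball, and $d_H$ is the Hausdorff distance. For $x\in\R^n$, put $\varphi(x):=\|(x,-1)\|=\sqrt{1+\|x\|^2}$.

We call a vector $(a,b)\in\R^n\times\R$ a \emph{row} and identify it with the constraint $\ip{a}{x}\ge b$. A non-empty set of rows $W$ has a concave \emph{slack function} and a closed convex feasible set,
\[
g_W(x):=\inf_{(a,b)\in W}\bigl(\ip{a}{x}-b\bigr),\qquad F(W):=\{x: g_W(x)\ge0\}.
\]
A cost vector $c$ is fixed throughout. We write $\nu(W)$ for the infimum of $\ip{c}{\cdot}$ over $F(W)$, with $\inf\varnothing=+\infty$. The set of minimizers is $\Fopt(W)$, and $\Feps(W)$ is the set of feasible points of cost at most $\nu(W)+\epsilon$.

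Moving a row by a distance $d$ changes $\ip{a}{x}-b$ by at most $d\,\varphi(x)$. Hence, whenever $d_H(W_1,W_2)$ is finite,
\begin{equation}\label{eq:slack}
g_{W_2}(x)\ \ge\ g_{W_1}(x)-d_H(W_1,W_2)\,\varphi(x).
\end{equation}

\subsection{Linear Semi-Infinite Optimization problems}

Indexed problems appear only because the theorem of Chan and Mar is phrased in terms of them. Given an index set $T$, a constraint system is a map $\sigma:T\to\R^{n+1}$. The problem $\pi=(c',\sigma)$ is to minimize $\ip{c'}{\cdot}$ over $F(\sigma(T))$. Systems and problems carry the extended metrics
\[
\delta^\Sigma(\sigma_1,\sigma_2):=\sup_{t\in T}\|\sigma_1(t)-\sigma_2(t)\|,\qquad
\delta^\Pi(\pi_1,\pi_2):=\max\{\|c_1-c_2\|,\delta^\Sigma(\sigma_1,\sigma_2)\},
\]
and clearly $d_H(\sigma_1(T),\sigma_2(T))\le\delta^\Sigma(\sigma_1,\sigma_2)$. The infeasible systems form the set $\Sigma_i$. The problems that have a minimizer are called solvable and form the set $\Pi_s$.

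\subsection{Robust Optimization}

Let $\bU=(U_\alpha)_{\alpha\in I}$ be a family of non-empty subsets of $\R^{n+1}$, where $I\neq\varnothing$ is arbitrary. Chan and Mar take these sets to be compact and convex, which we will not need. The problem $\RO(\bU)$ is
\[
\inf_{x\in\R^n}\ \ip{c}{x}\qquad\text{subject to}\qquad \ip{a}{x}\ge b\quad\text{for all }(a,b)\in U_\alpha,\ \alpha\in I.
\]
Two such families are at distance $\dn(\bU,\bV):=\sup_{\alpha}d_H(U_\alpha,V_\alpha)$. From now on $\bU$ is fixed and satisfies the three hypotheses of their theorem:
\begin{enumerate}
\item[(A1)] There are $x_0\in\R^n$ and $\rho>0$ with $\ip{a}{x_0}\ge b+\rho$ for all $(a,b)\in\bigcup_\alpha U_\alpha$.
\item[(A2)] The optimal solution set of $\RO(\bU)$ is non-empty and bounded.
\item[(A3)] $\sup\{-b:(a,b)\in\bigcup_\alpha U_\alpha\}<+\infty$.
\end{enumerate}
Following Chan and Mar, we add the trivial row $(0_n,-\rho)$. For any family $\bV$, let
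\[
W_{\bV}:=\{(0_n,-\rho)\}\cup\bigcup_{\alpha\in I}V_\alpha,\qquad\text{and from now on write } W:=W_{\bU}.
\]
Then $\RO(\bV)$ has feasible set $F(W_\bV)$, and $d_H(W,W_\bV)\le\dn(\bU,\bV)$. The nominal LSIO problem $\pi_\bU=(c,\sigma_\bU)$ has index set $T=I\times\R^{n+1}$, with $\sigma_\bU(\alpha,w)=w$ if $w\in U_\alpha$ and $\sigma_\bU(\alpha,w)=(0_n,-\rho)$ otherwise. By (A1), no $U_\alpha$ is all of $\R^{n+1}$, so $\sigma_\bU(T)=W$. We use no other property of this indexing.

\begin{definition}[Problem constants]\label{def:const}
Let $Z:=\conv(\{a:(a,b)\in W\}\cup\{-c\})$, and set
\[
p:=\delta^\Sigma(\sigma_\bU,\Sigma_i),\qquad
q:=\inf_{w\in\bd Z}\|w\|,\qquad
M:=\max\Bigl\{\nu(W),\sup_{(a,b)\in W}(-b)\Bigr\}.
\]
Note that $\rho\le M<+\infty$. If $Z=\R^n$, then $q=+\infty$, and a real number divided by $+\infty$ is read as $0$.
\end{definition}

In this notation, the constant of \citet[Definition~4.2]{CM} is
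\begin{equation}\label{eq:L}
L(\pi_\bU,\epsilon)=(\epsilon+\|c\|)\frac{\psi(\mu)}{p-\epsilon}+\mu,
\end{equation}
where
\[
\psi(s)=(1+s)\sqrt{1+s^2},\qquad
\mu=\frac{M+\epsilon\max\{1,\gamma\}}{q-\epsilon},\qquad
\gamma=\frac Mq+(\epsilon+\|c\|)\frac{\psi(M/q)}{p-\epsilon}.
\]

\subsection{Theorems used}

We rely on two textbook facts about a non-empty convex subset $C$ of a Euclidean space.
\begin{description}
\item[Projection.] If $C$ is closed, it has a point $h$ of least norm, and $\ip{v}{h}\ge\|h\|^2$ for all $v\in C$.
\item[Supporting hyperplane.] If $w\notin\interior C$, there is a unit vector $e$ with $\ip{v}{e}\ge\ip{w}{e}$ for all $v\in C$.
\end{description}

\section{Restoring feasibility}\label{sec:feas}

We first replace $x_0$ by a better Slater point, and then use that point to pass from one feasible set to another.

\begin{lemma}[A deep Slater point]\label{lem:deep}
We have $0<p\le\rho$, and there is a point $z\in\R^n$ with $g_W(z)\ge p\,\varphi(z)$.
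\end{lemma}

\begin{proof}
By (A1) and \eqref{eq:slack}, $x_0$ is feasible for every system within distance $\rho/\varphi(x_0)$ of $\sigma_\bU$. Thus $p\ge\rho/\varphi(x_0)>0$. Let $h=(u,-\tau)$ be the point of least norm in $\cl\conv W$.
\begin{enumerate}
\item \emph{Show that $p\le\|h\|\le\rho$.} Given $w\in\conv W$ and $s>0$, add $(0_n,s)-w$ to every row of $\sigma_\bU$. A convex combination of the new constraints reads $0\ge s$, so the new system is infeasible and $p\le\|w\|+s$. Now let $w\to h$ and $s\to0$. The second inequality holds because $(0_n,-\rho)\in W$.

\item \emph{Read off $z$ from $h$.} The projection inequality says that $\ip{a}{u}-\tau b\ge\|h\|^2>0$ for all $(a,b)\in W$. The row $(0_n,-\rho)$ shows that $\tau>0$. Put $z:=u/\tau$. Then $\|h\|=\tau\varphi(z)$, so
\[
g_W(z)\ge\|h\|^2/\tau=\|h\|\,\varphi(z)\ge p\,\varphi(z).\qedhere
\]
\end{enumerate}
\end{proof}

The next lemma takes the place of Corollary~4.1 of \citet{CLPTlip}.

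\begin{lemma}[Moving between feasible sets]\label{lem:move}
Let $W_1$ and $W_2$ be within Hausdorff distance $\epsilon<p$ of $W$. For every $x\in F(W_1)$ there is $y\in F(W_2)$ with
\[
\|y-x\|\le\frac{1+\|x\|^2}{p-\epsilon}\,d_H(W_1,W_2).
\]
\end{lemma}

\begin{proof}
Let $d:=d_H(W_1,W_2)$. By \eqref{eq:slack} and Lemma~\ref{lem:deep}, we have $g_{W_2}(x)\ge-d\,\varphi(x)$ and $g_{W_2}(z)\ge(p-\epsilon)\varphi(z)$. Concavity gives $g_{W_2}(y)\ge0$ for
\[
y:=\frac{x+\lambda z}{1+\lambda},\qquad\lambda:=\frac{d\,\varphi(x)}{(p-\epsilon)\varphi(z)}.
\]
By the Cauchy--Schwarz inequality in $\R^2$, $\|y-x\|\le\lambda(\|x\|+\|z\|)\le\lambda\varphi(x)\varphi(z)$, which is the stated bound.
\end{proof}

\section{Bounding the solutions}\label{sec:bound}

Lemma~\ref{lem:move} is useful once $\|x\|$ is under control. That is the role of $q$.

\begin{lemma}[Meaning of $q$]\label{lem:q}
We have $0_n\in\interior Z$. Thus $q>0$, and $Z$ contains the open ball of radius $q$ about the origin. Moreover, for every real $s>q$ there is an unsolvable problem at distance $s$ from $\pi_\bU$.
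\end{lemma}

\begin{proof}
For any $w\notin\interior Z$, the supporting hyperplane theorem gives a unit vector $e$ with
\[
\ip{c}{e}\le\|w\|\qquad\text{and}\qquad\ip{a}{e}\ge-\|w\|\quad\text{for all }(a,b)\in W.
\]
If we could take $w=0_n$, the ray from an optimal solution in the direction $e$ would consist of optimal solutions, contrary to (A2). So $0_n\in\interior Z$.

Given $s>q$, take $w\in\bd Z$ with $\|w\|<s$. Replace $c$ by $c-se$ and every row $(a,b)$ of $\sigma_\bU$ by $(a+se,b)$. In the new problem, adding $e$ to a feasible point keeps it feasible and strictly lowers its cost, so there is no minimizer.
\end{proof}

\begin{lemma}[Points of low cost are bounded]\label{lem:level}
Suppose that $d_H(W,W')\le\epsilon<q$ and $\|c'-c\|\le\epsilon$. Then
\[
\|x\|\le\frac{\max\{\ip{c'}{x},\,M+\epsilon\}}{q-\epsilon}\qquad\text{for all }x\in F(W').
\]
In particular, $\ip{c'}{\cdot}$ attains its minimum on $F(W')$ if this set is non-empty.
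\end{lemma}

\begin{proof}
We have $\ip{c}{x}\le\ip{c'}{x}+\epsilon\|x\|$. For $(a,b)\in W$, inequality \eqref{eq:slack} gives
\[
-\ip{a}{x}\le-b+\epsilon\varphi(x)\le M+\epsilon+\epsilon\|x\|.
\]
By Lemma~\ref{lem:q} and the definition of $Z$, it follows that
\[
q\|x\|\le\sup_{v\in Z}\bigl(-\ip{v}{x}\bigr)\le\max\{\ip{c'}{x},\,M+\epsilon\}+\epsilon\|x\|.
\]
This is the claimed bound. (If $Z=\R^n$, the finiteness of the supremum forces $x=0_n$.) The sublevel sets of $\ip{c'}{\cdot}$ in $F(W')$ are therefore compact, which gives the last statement.
\end{proof}

We can now identify the radius in the main theorem. The formula is a case of Theorem~2 of \citet{CLPTsolv}, and it follows at once from the lemmas above.

\begin{lemma}[Distance to unsolvability]\label{lem:radius}
We have $\pi_\bU\in\interior(\Pi_s)$ and $\delta^\Pi(\pi_\bU,\bd(\Pi_s))=\min\{p,q\}$.
\end{lemma}

\begin{proof}
A problem at distance less than $\min\{p,q\}$ from $\pi_\bU$ is feasible by the definition of $p$, and hence solvable by Lemma~\ref{lem:level}. So the open ball of this positive radius lies in $\interior(\Pi_s)$. For any real $s>\min\{p,q\}$, the definition of $p$ or Lemma~\ref{lem:q} gives an unsolvable problem within distance $s$. The segment from $\pi_\bU$ to that problem is connected, so it meets $\bd(\Pi_s)$.
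\end{proof}

\section{Lipschitz continuity of the optimal value}\label{sec:value}

The following statement contains Theorem~5.2 of \citet{CM}.

\begin{theorem}[Lipschitz estimate for the optimal value]\label{thm:main}
Assume {\rm(A1)--(A3)}. Then $\pi_\bU\in\interior(\Pi_s)$. Let $0<\epsilon<\delta^\Pi(\pi_\bU,\bd(\Pi_s))$, and put
\[
R:=\frac{M+\epsilon}{q-\epsilon},\qquad K:=\frac{\|c\|\,(1+R^2)}{p-\epsilon}.
\]
Then $K\le L(\pi_\bU,\epsilon)$, and every $\bV$ with $\dn(\bU,\bV)\le\epsilon$ satisfies
\[
|\nu(\RO(\bU))-\nu(\RO(\bV))|\le K\,\dn(\bU,\bV).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:radius} gives the first assertion and shows that $\epsilon<\min\{p,q\}$. Label the two sets $W$ and $W_\bV$ as $W_1$ and $W_2$, in such a way that $\nu(W_1)\le\nu(W_2)$.
\begin{enumerate}
\item \emph{Bound a minimizer for $W_1$.} We have $\nu(W_1)\le\nu(W)\le M$, so $F(W_1)\neq\varnothing$. By Lemma~\ref{lem:level} with $c'=c$, there is $x\in\Fopt(W_1)$, and $\|x\|\le R$.

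\item \emph{Move it into $F(W_2)$.} With $y$ from Lemma~\ref{lem:move},
\[
0\le\nu(W_2)-\nu(W_1)\le\ip{c}{y-x}\le K\,d_H(W_1,W_2)\le K\,\dn(\bU,\bV).
\]

\item \emph{Compare the constants.} Since $0\le R\le\mu$, we have $1+R^2\le1+\mu^2\le\psi(\mu)$. So $K\le L(\pi_\bU,\epsilon)$ by \eqref{eq:L}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Single constraint]
Theorem~5.1 of \citet{CM} concerns one constraint with a fixed right-hand side, and uses the index set $T=\R^n$. Its nominal system also has range $W$, formed from the single uncertainty set $U\times\{b\}$. The proof above therefore covers it without change.
\end{remark}

\begin{remark}[Removing (A3)]
Chan and Mar note, without giving the argument, that (A3) can be dropped at the price of a much harder proof (their Remark~5.3). Here a small change suffices. Lemmas~\ref{lem:deep}, \ref{lem:move} and~\ref{lem:q} do not use (A3). For $0<q'<q$, the compact ball $q'B\subseteq\interior Z$ is covered by finitely many simplices contained in $Z$. Hence it lies in $\conv(\{a:(a,b)\in W_0\}\cup\{-c\})$ for some finite $W_0\subseteq W$ containing $(0_n,-\rho)$. Using only these rows in the proof of Lemma~\ref{lem:level} gives that lemma with $q$ replaced by $q'$ and $M$ replaced by the finite number
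\[
M':=\max\Bigl\{\nu(W),\max_{(a,b)\in W_0}(-b)\Bigr\}.
\]
Since $q'<q$ is arbitrary, Lemma~\ref{lem:radius} still holds. Choosing $q'>\epsilon$ gives the estimate of Theorem~\ref{thm:main} with $R=(M'+\epsilon)/(q'-\epsilon)$.
\end{remark}

\begin{example}[Sharpness of $K$]\label{ex:sharp}
Let $n=1$, $c=1$ and $m\ge1$. Take the single uncertainty set $U=\{(1,-m)\}$, with $x_0=0$ and $\rho=m$. The bounds $\rho/\varphi(x_0)\le p\le\rho$ give $p=m$, while $q=1$ and $M=m$. As $\epsilon\to0$, $K$ tends to $m+1/m$, and $L(\pi_\bU,\epsilon)$ tends to a number larger than $2m$. The set $V=\{(1+d,-m)\}$ is at distance $d>0$ from $U$ and changes the optimal value by $md/(1+d)$. Taking $m$ large shows that Theorem~\ref{thm:main} fails if $K$ is multiplied by any absolute constant less than $1$.
\end{example}

\section{Closedness and upper semi-continuity of the optimal solution set}\label{sec:usc}

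The two parts of Theorem~6.3 of \citet{CM} now follow from one compactness argument.

\begin{theorem}[Limits of optimal solutions]
Assume {\rm(A1)--(A3)}. If $\dn(\bU,\bV_j)\to0$ and $x_j\in\Fopt(\RO(\bV_j))$, then $(x_j)$ is bounded and all its cluster points lie in $\Fopt(\RO(\bU))$. Consequently, $\Fopt(\RO(\cdot))$ is closed and upper semi-continuous at $\bU$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\ip{c}{x_j}\to\nu(W)$, so $(x_j)$ is bounded by Lemma~\ref{lem:level}. For each $(a,b)\in W$, inequality \eqref{eq:slack} gives $\ip{a}{x_j}-b\ge-\dn(\bU,\bV_j)\varphi(x_j)$, and the right-hand side tends to $0$. Thus every cluster point is feasible and has cost $\nu(W)$. For convergent sequences, this is closedness.

If upper semi-continuity failed, some such sequence would avoid an open set containing $\Fopt(\RO(\bU))$. It would then have a cluster point outside that set, a contradiction.
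\end{proof}

\section{Lipschitz continuity of the $\epsilon$-optimal solution set}\label{sec:eps}

For $r>0$, let $\widehat{\mathbf d}_r(C,D)$ be the infimum of the $s\ge0$ such that $C\cap rB\subseteq D+sB$ and $D\cap rB\subseteq C+sB$. In this section $\epsilon$ is the optimality tolerance and $\eta$ is the radius of the neighborhood. The second step of the next proof is the convexity argument behind Theorem~7.69 of \citet{RW}.

\begin{theorem}[Lipschitz estimate for $\epsilon$-optimal solutions]\label{thm:eps}
Assume {\rm(A1)}, and let $\dn(\bU,\bV)\le\eta<p$. Suppose that $\RO(\bU)$ and $\RO(\bV)$ each have an optimal solution in $rB$. Then, for every $\epsilon>0$,
\[
\widehat{\mathbf d}_r\bigl(\Feps(\RO(\bU)),\Feps(\RO(\bV))\bigr)
\le\Bigl(1+\frac{4r\|c\|}{\epsilon}\Bigr)\frac{1+r^2}{p-\eta}\,\dn(\bU,\bV).
\]
\end{theorem}

\begin{proof}
Put $\ell:=(1+r^2)\dn(\bU,\bV)/(p-\eta)$. Let $W_1,W_2$ be $W,W_\bV$ in either order, and let $x\in\Feps(W_1)\cap rB$.
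\begin{enumerate}
\item \emph{Restore feasibility.} Take $x_2\in\Fopt(W_2)\cap rB$. Lemma~\ref{lem:move}, applied to $x_2$ with the two sets exchanged, gives $\nu(W_1)\le\nu(W_2)+\|c\|\ell$. Applied to $x$, it gives $y\in F(W_2)$ with $\|y-x\|\le\ell$. Hence $\ip{c}{y}\le\nu(W_2)+\epsilon+2\|c\|\ell$.

\item \emph{Restore $\epsilon$-optimality.} Let $\theta:=2\|c\|\ell/(\epsilon+2\|c\|\ell)$. The point $(1-\theta)y+\theta x_2$ lies in $\Feps(W_2)$. Its distance from $x$ is at most $\ell+2r\theta\le(1+4r\|c\|/\epsilon)\ell$.\qedhere
\end{enumerate}
\end{proof}

This constant is at most the constant $(1+4r/\epsilon)(1+\|c\|)\psi(r)/(p-\eta)$ in Theorem~7.7 of \citet{CM}, and Lemma~\ref{lem:radius} shows that their range of $\eta$ is covered. One hypothesis differs. As printed in the preprint, their theorem asks only that both optimal values exceed $-r_0$ and that both \emph{$\epsilon$-optimal} sets meet $r_0B$, where $r_0<r$. The LSIO result invoked in its proof (their Theorem~7.6) requires exact minimizers in the ball, as we do. The weaker hypothesis is not sufficient.

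\begin{example}[Approximate minimizers in the ball do not suffice]
Take $U$, $V$ and $\rho$ from Example~\ref{ex:sharp} with $m=100$, but let $c=1/m$. Then $p=m$ and $q=1/m$. Choose $\epsilon=1$, $r_0=2$, $r=3$ and $0<d<\eta=1/(2m)$. Both optimal values are at least $-1$. The $\epsilon$-optimal sets are $[-m,0]$ and $[-m/(1+d),\,md/(1+d)]$, and both contain $0$. Their $\widehat{\mathbf d}_3$-distance is $md/(1+d)>99d$, whereas the printed bound is less than $2d$.
\end{example}

\section{Conclusion}

The Lipschitz theorem of Chan and Mar follows from moving one bounded minimizer toward one Slater point. A projection supplies the Slater point, and a supporting hyperplane supplies the bound. The argument keeps the full neighborhood of the original theorem, lowers its constant, and does not require the uncertainty sets to be compact or convex.

\end{document}
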